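# Lower Bounds for the Muon Optimizer on a Fixed Loss with Arbitrarily Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagashima and Iiduka (2026) state that Muon with large or exponentially growing batches attains $\min_t\mathbb E\|\nabla f(W_t)\|_{\rm F}=O(1/T)$. Their analysis supports only $O(1/\sqrt T)$. Existing lower bounds of this order use losses that change with $T$, so they leave open whether the faster rate holds on each fixed, well-behaved loss.

We show that it does not, for Muon with exact orthogonalization. On one explicit analytic loss, arbitrarily small finite-sum noise, chosen according to the horizon and hyperparameters, forces the rate $\Omega(1/\sqrt T)$. This holds for every fixed momentum, every nonincreasing learning rate bounded by $T$, and all batch sizes. For zero momentum and constant learning rates at most $1/32$, a single smooth loss and a single noise oracle give the same bound at every horizon, up to a logarithmic factor.

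The obstruction is the order of the minimum and the expectation. Under a Kurdyka–Łojasiewicz-type condition that both examples satisfy, suitably tuned large-batch Muon does attain $\mathbb E\min_t\|\nabla f(W_t)\|_{\rm F}=O(1/T)$.

# 1 Introduction

## 1.1 Background

Muon (Jordan et al., 2024) moves a matrix parameter along the orthogonal factor of a momentum matrix. Its progress on a nonconvex loss after $T$ steps can be measured by either of two indicators:

$$
A_T:=\min_{0\le t<T}\mathbb E\|\nabla f(W_t)\|_{\rm F},
\qquad
B_T:=\mathbb E\min_{0\le t<T}\|\nabla f(W_t)\|_{\rm F}.
$$

We always have $B_T\le A_T$. A lower bound on $A_T$ applies to every rule that selects an output index independently of the run, including the last iterate and a randomly sampled iterate.

Nagashima and Iiduka (2026, Theorem 3.1) bound $A_T$ for general learning rates $\eta_t$ and batch sizes $b_t$. Their results (R2) and (R3) assert $A_T=O(1/T)$ when $\eta=O(1/T)$ and the batch size is of order $T^2$ or grows exponentially. However, the coefficient $D_1$ of $1/T$ in their Corollary 3.1 contains $(f(W_0)-f^\star)/\eta$. For this learning rate, the term $D_1/T$ does not tend to zero. Optimizing their bound over $\eta$ gives $O(1/\sqrt T)$.

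## 1.2 Motivation

Table 1 lists the closest results.

**Table 1.** Earlier results (1)–(4) and our results (N1)–(N4). Here $S_T=\sum_{t<T}\eta_t$, and the momentum parameter $\beta$ is fixed. Results (N1)–(N3) allow all batch sizes and hold for the matrix shapes given in Section 3.1.

| Result | Method and learning rate | Loss | Bound |
|---|---|---|---|
| (1) Nagashima and Iiduka (2026) | Large-batch Muon, $\eta=T^{-1/2}$ | Any smooth loss | $A_T=O(T^{-1/2})$ |
| (2) Hübler et al. (2024, Lemma 20) | Normalized gradient descent, any schedule | Depends on the accuracy | $\Omega(T^{-1/2})$ |
| (3) Tao et al. (2026) | Muon, constant | Depends on $T$ | $B_T=\Omega(T^{-1/2})$ plus a noise term, in nuclear norm |
| (4) Josz (2023) | Gradient descent, small constant | Fixed, definable, bounded trajectories | $o(1/T)$ |
| **(N1)** | Muon, any schedule | Fixed, analytic; noise depends on the hyperparameters | $A_T=\Omega(1/(1+S_T))$ |
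| **(N2)** | Muon, nonincreasing, $\eta_0\le T$ | As in (N1) | $A_T=\Omega(T^{-1/2})$ |
| **(N3)** | Muon, $\beta=0$, constant $\eta\le 1/32$ | Fixed loss and fixed noise | $A_T=\Omega(T^{-1/2}(\log T)^{-3/4})$ |
| **(N4)** | Large-batch Muon, $\eta=c_0/T$, $c_0$ large | Assumptions 2.1 and 2.2 | $B_T=O(1/T)$ |

Results (2) and (3) show that $O(1/T)$ cannot be expected uniformly over smooth losses. So do the oracle lower bounds of Carmon et al. (2020), Zhang and Lin (2026), and Hübler et al. (2026). All of these rebuild the hard loss as the accuracy changes. Li and Tan (2026) use a fixed loss to exclude polynomial last-iterate rates, but their sparse gradient peaks do not bound a minimum over iterations.

Result (4) shows that fixing the loss can change the exponent. It suggests a repair of (R2) and (R3): fix an analytic loss, let the constants depend on it, and take batches so large that the noise is negligible. Since these two results combine the rate $1/T$, vanishing noise, and the indicator $A_T$, we ask whether the three are compatible on a fixed loss.

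## 1.3 Contribution

**A tight lower bound on one analytic loss:** The repair fails on a loss that is a double well in one coordinate and quadratic in two others (Theorem 3.1). Without noise, Muon attains $O(1/T)$ on this loss. With any positive noise allowance, its best worst-case rate for $A_T$ over nonincreasing learning rates bounded by $T$ is $\Theta(1/\sqrt T)$. The sample losses depend on the hyperparameters, but their mean is always the same function.

**A lower bound with the noise fixed as well:** For $\beta=0$ and constant $\eta\le1/32$, one loss and one stochastic gradient oracle are hard for all horizons and batch sizes simultaneously (Theorem 3.2). The bound loses a factor $(\log T)^{3/4}$.

**A valid form of the $O(1/T)$ rate:** Under Assumption 2.2, the term $(f(W_0)-f^\star)/S_T$ disappears from the bound on $B_T$ once $S_T$ exceeds a constant (Theorem 3.3). Thus (R2) and (R3) hold under this assumption after the minimum and expectation are exchanged.

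Both lower bounds make different runs descend a steep slope at different times. We use several existing ideas. Slow passage near saddles appears in Du et al. (2017). Noise supported on rare events appears in Cutkosky and Mehta (2020) and Arjevani et al. (2023). Gonon et al. (2026) study the confinement of constant-step Muon to a lattice on quadratics. Theorem 3.3 adapts the length argument of Kurdyka (1998) and Josz (2023).

# 2 Preliminaries

Throughout, $m\ge n$, $|\cdot|$ is the Euclidean norm, and $[i:j]=\{i,\dots,j\}$. We write

$$
G_t=\|\nabla f(W_t)\|_{\rm F},\qquad S_t=\sum_{i<t}\eta_i,\qquad \alpha=1-\beta .
$$

## 2.1 Nonconvex optimization problem and assumptions

**Assumption 2.1.**

(i) The loss $f:\mathbb R^{m\times n}\to\mathbb R$ has an $L$-Lipschitz gradient in the Frobenius norm, and $f^\star=\inf f$ is finite.

(ii) The stochastic gradient $\nabla f_\xi(W)$ has mean $\nabla f(W)$ and variance at most $\sigma^2$.

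In the finite-sum case, $f=N^{-1}\sum_i f_i$, each $f_i$ is smooth and bounded below, and $\xi$ is uniform on $[1:N]$.

**Assumption 2.2.** With $\varkappa(y)=\inf\{\|\nabla f(W)\|_{\rm F}:f(W)=y\}$ and $\inf\emptyset=\infty$,

$$
\Lambda:=\int_{f^\star}^{f(W_0)}\frac{dy}{\varkappa(y)}<\infty .
$$

The function $\varkappa$ is Borel, because $\{\varkappa<\lambda\}$ is a continuous image of an open set and hence σ-compact. Assumption 2.2 is an integral form of the Kurdyka–Łojasiewicz inequality (Bolte et al., 2010).

It can be checked using Kurdyka (1998, Theorem 1). Suppose $f$ is $C^1$ and definable in an o-minimal structure on a bounded open set $U$. Then, for each $y_0$, there is a continuous increasing function $\phi$ on some interval $[0,\epsilon)$, of class $C^1$ on $(0,\epsilon)$, such that

$$
\phi'(|f-y_0|)\,\|\nabla f\|_{\rm F}\ge1
\quad\text{on }U\cap\{0<|f-y_0|<\epsilon\}.
$$

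Consequently, if the infimum defining $\varkappa(y)$ can be restricted to $U$ for all $y\le f(W_0)$, then $1/\varkappa$ is locally integrable and Assumption 2.2 holds. This covers coercive analytic losses. It also covers coercive $C^1$ losses defined piecewise by algebraic operations and exponentials (Wilkie, 1996).

## 2.2 Muon optimizer

**Algorithm 1 (Muon).** Given $W_0$, $\beta\in[0,1)$, $\eta_t>0$ and $b_t\in\mathbb N$, set $M_{-1}=0$. For $t=0,\dots,T-1$:

1. Let $\widehat\nabla_t$ be the mean of $b_t$ independent stochastic gradients at $W_t$.
2. Set $M_t=\beta M_{t-1}+\alpha\widehat\nabla_t$.
3. Set $C_t=\beta M_t+\alpha\widehat\nabla_t$ with Nesterov momentum, and $C_t=M_t$ without it.
4. Choose $O_t\in\operatorname{argmin}\{\|O-C_t\|_{\rm F}:O^\top O=I_n\}$.
5. Set $W_{t+1}=W_t-\eta_tO_t$.

Our results hold for every measurable choice in Step 4. In both variants, $C_t=\sum_{i\le t}\gamma_{t,i}\widehat\nabla_i$, where

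$$
\gamma_{t,t}>0,\qquad 0\le\gamma_{t,i}\le\beta^{t-i}\gamma_{t,t},
\qquad \gamma_{t,0}>0\ \text{ if }\beta>0. \tag{1}
$$

We will use the following *column rule*: if $C_t$ has mutually orthogonal columns, then $O_t$ normalizes each nonzero column of $C_t$. Indeed, Step 4 maximizes $\langle C_t,O\rangle$. This is at most the sum of the column norms of $C_t$, with equality exactly for such $O$.

Define

$$
e_t=2\sqrt n\,\|\nabla f(W_t)-C_t\|_{\rm F}+\frac{nL\eta_t}{2}.
$$

Under Assumption 2.1, Lemmas 3.1 and 3.2 of Nagashima and Iiduka (2026) give

$$
f(W_t)-f(W_{t+1})\ge\eta_t(G_t-e_t) \tag{2}
$$

and, if all $\eta_t\le\eta$,

$$
\mathbb E e_t\le C\Big(\eta+\beta^t+\sum_{i=0}^t\frac{\beta^i}{\sqrt{b_{t-i}}}\Big). \tag{3}
$$

Here $C$ depends only on $n,L,\beta,\sigma$ and $G_0$. The issue with $D_1$ does not affect these lemmas.

# 3 Lower Bound Analysis of Muon Optimizer

## 3.1 Main result

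For $v=(x,y,z)\in\mathbb R^3$, let

$$
F(v)=\psi(x)+\frac{y^2}{2},\qquad \psi(x)=\frac{x^2}{2}-2\sqrt{1+x^2}.
$$

We embed this function into matrices of either of two shapes. In each case we define an integer $k$ and matrices $V(v)$ and $E$, whose unspecified entries are zero.

**(a) $n\ge2$ and $m\ge n+2$.** Set $k=1$. The first three entries of the first column of $V(v)$ are $v$, and $E_{j+2,j}=1$ for $j\in[2:n]$.

**(b) $m\ge n\ge5$.** Set $k=4$ and $E_{jj}=1$ for $j\in[5:n]$. The upper-left block of $V(v)$ is

$$
\begin{pmatrix}0&-x&-y&-z\\ x&0&-z&y\\ y&z&0&-x\\ z&-y&x&0\end{pmatrix}.
$$

In both cases, the first $k$ columns of $V(v)$ are orthogonal and have norm $|v|$. Write the orthogonal projection of $W$ onto the span of these matrices as $sE+V(v)$. Define

$$
f(W)=\frac{n-k}{2}(s-1)^2+kF(v),
\qquad\text{so that}\qquad
\nabla f(W)=(s-1)E+V(\nabla F(v)). \tag{4}
$$

For example, on $4\times2$ matrices,

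$$
f(W)=\psi(W_{11})+\tfrac12W_{21}^2+\tfrac12(W_{42}-1)^2 .
$$

The loss (4) is analytic and $1$-smooth. It depends only on $(s,x,y)$ and is coercive in these coordinates, so it satisfies Assumption 2.2. In these coordinates it has two global minimizers, one nondegenerate saddle, and no other stationary point.

**Theorem 3.1.** *Let $f$ be given by (4), in shape (a) or (b), and let $W_0=0$. Fix $T\ge2$, $\beta\in[0,1)$, either variant of Muon, and deterministic sequences $(\eta_t)$ and $(b_t)$. Let $r\ge2$ and $\varepsilon>0$.*

*Each bound below holds for some finite-sum representation $f=N^{-1}\sum_i f_i$ in which the $f_i$ are $C^\infty$ and all derivatives of $f_i-f$ of orders $0,\dots,r$ have norm at most $\varepsilon$.*

*(i) For arbitrary positive learning rates,*

$$
A_T\ge\frac1{8+48S_T}.
$$

*(ii) If $T\ge\eta_0\ge\dots\ge\eta_{T-1}>0$, then, with an absolute constant $c>0$,*

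$$
A_T\ge\frac{c(1-\beta)^3}{\sqrt T}.
$$

In particular, every $f_i$ is $(1+\varepsilon)$-smooth and bounded below, and the variance is at most $\varepsilon^2$. Neither bound deteriorates as $\varepsilon\to0$.

**Theorem 3.2.** *There is a $C^\infty$ loss on $\mathbb R^{4\times3}$ satisfying Assumptions 2.1(i) and 2.2, with $W_0=0$, that has the following property. For each $\sigma>0$, there is one oracle satisfying Assumption 2.1(ii) for which Muon with $\beta=0$ obeys*

$$
A_T\ge\frac{c}{\sqrt T\,(\log T)^{3/4}}
$$

*for all $T\ge2$, all constant learning rates $\eta\in(0,1/32]$, and all deterministic batch sizes. The constant $c>0$ is absolute.*

The oracle in Theorem 3.2 adds state-dependent Gaussian noise. It is not a finite-sum oracle.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, if $S_T\ge8\Lambda$, then every run of either variant of Muon satisfies*

$$
\min_{t<T}G_t\le\frac{12}{S_T}\sum_{t<T}\eta_te_t .
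$$

## 3.2 Concrete convergence rate

Nagashima and Iiduka consider the constant, cosine-annealing, polynomial decay, and diminishing learning rates:

$$
\eta,\qquad \frac\eta2\Big(1+\cos\frac{\pi t}{T}\Big),\qquad
\eta\Big(1-\frac tT\Big)^p,\qquad \frac{\eta}{\sqrt{t+1}}. \tag{5}
$$

The following corollary is proved in Appendix A.

**Corollary 3.1.** *Fix $\beta\in[0,1)$ and $p>0$. In (i) and (ii), take the loss (4), fix $r$ and $\varepsilon$, and take the worst case over the finite sums allowed in Theorem 3.1.*

*(i) For each schedule in (5) with $\eta=c_0/T$, the worst-case $A_T$ is at least $1/(8+48c_0)$, whatever the batch sizes.*

*(ii) The infimum of the worst-case $A_T$ over all batch sizes and all nonincreasing learning rates with $\eta_0\le T$ is $\Theta(1/\sqrt T)$.*

*(iii) Suppose Assumptions 2.1 and 2.2 hold. Use one of the first three schedules in (5), with $\eta=c_0/T$ and a fixed $c_0>8\Lambda\max\{2,p+1\}$. If $b_t\ge T^2$, or if $b_t\ge b\delta^t$ for fixed $b>0$ and $\delta>1$, then $B_T=O(1/T)$.*

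## 3.3 Proof of Theorem 3.1

The gradient of (4) at $W_0$ vanishes in the first $k$ columns. An arbitrarily small error in the first batch therefore determines the first step in those columns. We first study the trajectories produced by one such error.

For $u\in\mathbb R^3\setminus\{0\}$, the *branch* of $u$ is defined by $v_0=0$, $g_0=-u$, $g_t=\nabla F(v_t)$ for $t\ge1$, and

$$
c_t=\sum_{i\le t}\gamma_{t,i}g_i,\qquad
v_{t+1}=v_t-\eta_t\frac{c_t}{|c_t|}. \tag{6}
$$

It continues as long as $c_t\ne0$. In particular, $v_1=\eta_0u/|u|$. We write $v_t=(x_t,y_t,z_t)$ and $d(\omega)=(0,\omega,\sqrt{1-\omega^2})$.

A nonempty set $I\subset[1:T-1]$ is *covered at level $\lambda$* if there is $\rho>0$ for which arbitrarily small vectors $u$ have branches that exist up to time $\max I$ and satisfy

$$
|v_t|\ge\rho\quad(1\le t\le\max I),
\qquad
|\nabla F(v_t)|\ge\lambda\quad(t\in I).
$$

The first lemma combines branches into a finite sum.

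**Lemma 3.1.** *Suppose that $I_1,\dots,I_R$ are covered at levels $\lambda_1,\dots,\lambda_R$, and that their union contains every $t<T$ with $S_t\ge1/2$. Let $K=1+\sum_j\lceil1/\lambda_j\rceil$. Then some finite sum allowed in Theorem 3.1 has $A_T\ge1/(8K)$.*

*Proof.* Let $\rho$ be the smallest of the associated radii. Let $\varphi$ be a smooth function supported in $\{|v|<\rho\}$ and equal to $1$ near $0$. Choose a vector $u_j$ for each $I_j$.

Put $k_j=\lceil1/\lambda_j\rceil$ and $N=4Kb_0$. For each $j$, include $k_j$ copies of each of the two losses

$$
f(W)\pm kb_0\,\varphi(v)\langle u_j,v\rangle .
$$

Call these samples *special*, and let all remaining samples equal $f$. The mean is exactly $f$. Since $\varphi$ is fixed before the $u_j$ are chosen, small enough $u_j$ give the required derivative bounds.

Every sample gradient has the form $(s-1)E+V(\cdot)$, so the column rule always applies. By induction, $s_t=S_t$ whenever $S_t<1/2$. At these times $G_t\ge1/2$ on every run.

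Consider the event that the first batch contains exactly one special sample, and that this sample has index $j$ and the minus sign. There are at most $2K$ special samples. The event therefore has probability at least

$$
b_0\frac{k_j}{N}\Big(1-\frac1{2b_0}\Big)^{b_0-1}\ge\frac{k_j}{8K}.
$$

On this event, $\widehat\nabla_0=-E+V(-u_j)$. All sample gradients agree where $|v|\ge\rho$. By the column rule, the $v$-coordinates of Muon follow the branch of $u_j$ up to time $\max I_j$, whatever the later batches are. For $t\in I_j$ we obtain

$$
\mathbb EG_t\ge\frac{\lambda_jk_j}{8K}\ge\frac1{8K}. \qquad\square
$$

A *window* is a nonempty set of the form $\{t<T:i/2\le S_t<(i+1)/2\}$ with $i\ge1$. The next lemma uses a shooting argument to make a branch leave the saddle during any prescribed window.

**Lemma 3.2.** *Every window is covered at level $1/3$.*

*Proof.* Choose $\omega\in(0,1)$ such that $\eta_0\omega$ differs from all signed sums $\pm\eta_1\pm\dots\pm\eta_t$ with $t<T$. For $a>0$ and $\theta\in[0,\pi/2]$, let

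$$
u(\theta)=a\big(\cos\theta\,(1,0,0)+\sin\theta\,d(\omega)\big).
$$

Temporarily replace $\psi'(x)$ in (6) by $\psi'(\min\{x,1\})$. This function is continuous, vanishes at $0$, and is negative for $x>0$.

If $\theta<\pi/2$, induction shows that the first component of $c_t$ is negative. Hence $c_t\ne0$ and $x_t$ increases.

If $\theta=\pi/2$, then $x_t=0$ for all $t$, and again $c_t\ne0$. For $\beta>0$, the third component of $c_t$ is nonzero by (1). For $\beta=0$, we have $y_t=\eta_0\omega\pm\eta_1\pm\dots\pm\eta_{t-1}\ne0$ for $t\ge1$.

It follows that each $v_t$ is continuous in $\theta$ on $[0,\pi/2]$. Let $\tau$ be the first time in the window. We have $x_\tau=S_\tau\ge1/2$ at $\theta=0$ and $x_\tau=0$ at $\theta=\pi/2$. Some $\theta<\pi/2$ therefore gives $x_\tau=1/2$.

For this $\theta$, we have $x_t\in[1/2,1]$ throughout the window. Since $x_t$ increases, the modification of $\psi'$ has no effect up to the end of the window. The function $\psi'$ is convex on $[1/2,1]$ and is less than $-1/3$ at both endpoints. Thus $|\nabla F(v_t)|\ge1/3$ in the window.

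Finally, $x_t$ and $z_t$ are nondecreasing. For $t\ge1$,

$$
|v_t|\ge\sqrt{x_1^2+z_1^2}\ge\eta_0\sqrt{1-\omega^2},
$$

and this radius does not depend on $a$. $\square$

When the learning rates are large, there are too many windows. We then use branches that oscillate across $y=0$ without landing near it. Set

$$
\nu=\frac{\alpha^2}{60},\qquad
h_j=\frac{(1+\nu)^j}{\sqrt T},\qquad
H=\Big\lceil\frac{3\log T}{2\alpha}\Big\rceil .
$$

For $j\ge0$, define the *phase* $P_j=\{t<T:h_j\le\eta_t<h_{j+1}\}$. For a nonincreasing schedule, each phase consists of consecutive times.

**Lemma 3.3.** *Assume the hypothesis of Theorem 3.1(ii). The set obtained from $P_j$ by deleting its first $H+1$ elements is empty or covered at level $h_j/5$.*

*Proof.* Assume the set is nonempty. Write $h=h_j$ and $\tau=\min P_j+H$. Then $\tau\ge1$ and $\tau,\tau+1\in P_j$.

*Step 1: the limiting dynamics.* For a real sequence $(y_t)_{t<T}$, put $\ell_t=\sum_{i\le t}\gamma_{t,i}y_i$. Call the sequence an *orbit* if $y_0=0$ and, for all $t<T-1$,

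$$
|y_{t+1}-y_t|\le\eta_t,
\qquad
y_{t+1}=y_t-\eta_t\operatorname{sign}\ell_t\ \text{ whenever }\ell_t\ne0 .
$$

A *tie* is a time with $\ell_t=0$. Time $0$ is always a tie.

The pattern $(\operatorname{sign}\ell_t)_{t<T}\in\{-1,0,1\}^T$ determines an orbit up to and including its last tie. To see this, let $t'<t''$ be consecutive ties, and suppose $y_0,\dots,y_{t'}$ are determined. The pattern determines $y_{t'+1},\dots,y_{t''}$ up to a common additive constant. The equation $\ell_{t''}=0$ determines this constant, because its coefficient is positive by (1).

There are finitely many patterns. Hence there is a finite set $Y$ such that

$$
\text{an orbit with }y_t\notin Y\text{ has no tie at time }t\text{ or later.} \tag{7}
$$

*Step 2: choosing an orbit.* We construct an orbit and a time $\tau'\in\{\tau,\tau+1\}$ with

$$
y_{\tau'}\in(\eta_{\tau'}/3,\eta_{\tau'}/2)\setminus Y. \tag{8}
$$

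The orbit will be a limit of $y$-components of branches with $u\to0$. On these branches, $z_t$ will be bounded away from zero uniformly for $t\ge1$.

Suppose first that $\beta>0$. For $u=a\,d(\omega)$ with $|\omega|\le1/2$, we have $x_t=0$ and

$$
c_t=\big(0,\ \ell_t-a\gamma_{t,0}\omega,\ -a\gamma_{t,0}\sqrt{1-\omega^2}\big)\ne0 .
$$

Thus $y_t(a,\omega)$ is continuous and odd in $\omega$, and $z_t\ge z_1\ge\eta_0/2$ for $t\ge1$. The sequences $y(a,\omega)$ are uniformly bounded. By the formula for $c_t$, each of their accumulation points as $a\to0$ is an orbit, even when $\omega$ varies with $a$.

Fix $\omega_0\in(0,1/2]$ with $\eta_0\omega_0\notin Y$. Take a sequence $a\to0$ along which $y(a,\omega_0)$ converges. By (7), the limit has no tie after time $0$, so its step at time $\tau$ has length $\eta_\tau$. For some $\tau'\in\{\tau,\tau+1\}$, its absolute value at time $\tau'$ is therefore at least $\eta_\tau/2\ge\eta_{\tau'}/2$.

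Choose $y^*\in(\eta_{\tau'}/3,\eta_{\tau'}/2)\setminus Y$. For all small $a$ in the sequence, oddness and the intermediate value theorem give $\omega_a\in[-\omega_0,\omega_0]$ with $y_{\tau'}(a,\omega_a)=y^*$. Any accumulation point of $y(a,\omega_a)$ is the required orbit.

Now suppose that $\beta=0$. Take $\tau'=\tau$ and choose $y_\tau$ as in (8). For $t=\tau-1,\dots,1$, define

$$
y_t=y_{t+1}-\eta_t\operatorname{sign}y_{t+1}.
$$

Because the schedule is nonincreasing, backward induction gives $0<|y_t|<\eta_t$ with alternating signs. Set $y_0=0$ and continue forward from $\tau$ to obtain an orbit. By construction and (7), it has no tie after time $0$. It is therefore the $y$-component of the branch of $a\,d(y_1/\eta_0)$ for every $a>0$. On that branch $z_t=z_1>0$ for $t\ge1$, independently of $a$.

*Step 3: the orbit avoids zero.* Let $t\in P_j$ with $t\ge\tau$, and put $\bar\ell_t=\ell_t/\sum_i\gamma_{t,i}$. By (1),

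$$
|\bar\ell_t-y_t|
\le\sum_{i<t}\beta^{t-i}(S_t-S_i)
\le\frac1\alpha\sum_{i<t}\beta^{t-i}\eta_i
\le\frac{2h+T\beta^H}{\alpha^2}
\le\frac{3h}{\alpha^2}.
$$

The third inequality separates the indices in $P_j$ from the earlier ones. The last uses $\beta^H\le T^{-3/2}$.

If $|y_t|>3h/\alpha^2$, the next step thus points toward zero. Every step in the phase is shorter than $2h$. Starting from (8), induction gives $|y_t|\le5h/\alpha^2$ for all $t\in P_j$ with $t\ge\tau'$.

By (7), there are no ties at these times. Whenever $t\ge\tau'$ and $t+1\in P_j$,

$$
\frac{y_{t+1}}{\eta_{t+1}}
=\frac{y_t}{\eta_t}\pm1
+y_{t+1}\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big).
$$

The differences in parentheses are nonnegative and telescope. The absolute values of the last terms therefore sum to at most $(5h/\alpha^2)(\nu/h)=1/12$.

By (8), $y_t/\eta_t$ remains at distance at least $1/3-1/12=1/4$ from the integers. Hence $|y_t|\ge h/4$ for the rest of the phase. All sufficiently close approximating branches satisfy $|\nabla F(v_t)|\ge h/5$ there. $\square$

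**Proof of Theorem 3.1.** (i) There are at most $2S_T$ windows. By Lemma 3.2, Lemma 3.1 applies with $K\le1+6S_T$.

(ii) Since $\eta_0\le T$ and $\log(1+\nu)\ge\nu/2$, the number $J$ of nonempty phases satisfies

$$
J\le1+180\alpha^{-2}\log T .
$$

We cover the times with $S_t\ge1/2$ in three groups.

- The times with $\eta_t<T^{-1/2}$ form a final segment on which $S_t$ varies by at most $\sqrt T$. They meet at most $2\sqrt T+2$ windows.
- The first $H+1$ times of the phases meet at most $J(H+1)$ windows.
- The remaining times of each phase are covered by Lemma 3.3.

We have $\sum_{j\ge0}5/h_j\le305\alpha^{-2}\sqrt T$. Lemma 3.1 therefore applies with

$$
K\le1+3\big(2\sqrt T+2+J(H+1)\big)+J+305\alpha^{-2}\sqrt T .
$$

Since $(\log T)^2=O(\sqrt T)$, this is at most an absolute constant times $\alpha^{-3}\sqrt T$. $\square$

## 3.4 Proof of Theorem 3.2

In this example, one coordinate walks randomly on a plateau until it reaches a cliff. A second block of coordinates selects the distance to the cliff, giving every relevant scale at least an inverse-polylogarithmic probability. Below, $c$ denotes positive absolute constants.

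**The construction.** Let $\chi$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with

$$
\chi(y)=\frac{e^{-1/y}}{e^{-1/y}+e^{-1/(1-y)}}\qquad(0<y<1).
$$

This function is smooth, and $\chi'>0$ on $(0,1)$. In this subsection, write $s=W_{11}$, $x=W_{22}$ and $v=(v^{(1)},v^{(2)})=(W_{33},W_{43})$. For $v\ne0$, define

$$
\zeta(v)=\kappa\exp\big(-(v^{(2)}/v^{(1)})^2\big),
$$

with value $0$ when $v^{(1)}=0$. This function is smooth and depends only on the direction of $v$. Fix $\kappa\in(0,1]$ so that $|\nabla\zeta|\le1/2$ on $\{v^{(2)}\ge1/2\}$. The loss is

$$
\begin{aligned}
f(W)={}&\tfrac12(s-8)^2-\chi(s-1)|v|^2e^{-|v|^2}+|v|^2\chi(|v|-2)\\
&-\chi(s-3)\,\chi(4v^{(2)}-1)\,\chi\big(4(x-\zeta(v))\big).
\end{aligned}
$$

We call the last term the *cliff*. It is zero near $v=0$.

The loss is smooth, bounded below, and has bounded second derivatives. It is definable with exponentials and coercive in $(s,v)$. It is constant in $x$ on each of $\{x\le0\}$ and $\{x\ge2\}$. Assumptions 2.1(i) and 2.2 follow.

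Let $E_{ij}$ denote the matrix units, and let $\xi$ be standard Gaussian in $\mathbb R^3$. The oracle is

$$
\nabla f_\xi(W)=\nabla f(W)+\frac{\sigma}{\sqrt3}
\Big(\mathbf 1_{\{\partial_xf(W)=0\}}\xi_1E_{22}
+\mathbf 1_{\{s\le1\}}(\xi_2E_{33}+\xi_3E_{43})\Big).
$$

It satisfies Assumption 2.1(ii), and the column rule applies at every step.

**The initial motion.** Since $\partial_sf\le s-8$, we have $s_t=t\eta$ and $G_t\ge1$ when $t\eta\le7$. At all later times $s_t\ge7$. It remains to treat $t<T$ with $t\eta>7$.

Let $t_1=\lfloor1/\eta\rfloor+1$. The first $t_1$ steps of $v$ have length $\eta$ and independent uniform directions. Thus $|v_{t_1}|$ has no atoms, and the direction of $v_{t_1}$ is uniform and independent of its length.

After time $t_1$, as long as the gradient of the cliff vanishes, $v_t$ almost surely keeps this direction. Its length moves toward $1$ in steps of exactly $\eta$, and is within $\eta$ of $1$ once $t\eta\ge3$.

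**Lemma 3.4.** *If $t\eta>7$, then $\mathbb EG_t\ge c\eta$.*

*Proof.* Put $R=|v_{t_1-1}|/\eta$. With probability at least $1/2$, the preceding step has nonnegative inner product with its starting point, and then $R\ge1$. Conditionally on $v_{t_1-1}$,

$$
|v_{t_1}|^2/\eta^2=R^2+1+2R\cos\vartheta
$$

for a uniform angle $\vartheta$.

Let $R\ge1$ and $0<c_1<1/2$. The condition $\operatorname{dist}(|v_{t_1}|-1,\eta\mathbb Z)<c_1\eta$ confines $\cos\vartheta$ to at most three intervals, each of length at most $4c_1$. Its conditional probability is $O(\sqrt{c_1})$. Fix $c_1$ so that this is at most $1/2$.

With probability at least $1/8$, we therefore have both

$$
\operatorname{dist}(|v_{t_1}|-1,\eta\mathbb Z)\ge c_1\eta
\qquad\text{and}\qquad v^{(2)}_{t_1}<0 .
$$

On this event the cliff never acts, so $c_1\eta\le\big||v_t|-1\big|\le\eta$. The radial derivative of $f$ is $2|v_t|(|v_t|^2-1)e^{-|v_t|^2}$, whose absolute value is then at least $c\eta$. $\square$

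**Lemma 3.5.** *If $t<T$, $t\eta>7$ and $\eta\le\kappa e^{-5}/\sqrt T$, then*

$$
\mathbb EG_t\ge\frac{c}{\eta T(\log T)^{3/2}}.
$$

*Proof.* Let $\vartheta$ be the angle of $v_{t_1}$ measured from the positive second axis. Put

$$
Z=\zeta(v_{t_1})=\kappa e^{-\cot^2\vartheta},
\qquad D=\log\frac{\kappa}{\eta\sqrt t}.
$$

The hypotheses give $5\le D\le\log T$. Since $\vartheta$ is uniform, the event

$$
0<\vartheta<\pi/2,\qquad D-\log2\le\cot^2\vartheta\le D \tag{9}
$$

has probability at least $cD^{-3/2}$. On this event, $\sqrt t\le Z/\eta\le2\sqrt t$ and $\cos\vartheta\ge2/\sqrt5$.

Condition on a value of $v_{t_1}$ satisfying (9). The negative signs of the batch means of $\xi_1$ define a simple symmetric random walk $X_j$, independent of $v_{t_1}$. Let $\tau$ be its first hitting time of $q=\lfloor Z/\eta\rfloor+1$. Before $\tau$, the gradient of the cliff vanishes. Hence $x_j=\eta X_j$ for $j\le\tau$.

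For $j\in[t/2,t]$ with the same parity as $q$, the first-passage formula (Feller, 1968, Chapter III) and Stirling's formula give

$$
\mathbb P(\tau=j)=\frac qj\,\mathbb P(X_j=q)\ge\frac ct .
$$

Here we used $\sqrt t\le q\le3\sqrt t\le t/2$, which holds because $t>224$. At least $1/(64\eta)$ integers of this parity satisfy $1/16\le(t-j)\eta\le1/8$, and they all lie in $[t/2,t]$. Therefore

$$
\mathbb P\big(1/16\le(t-\tau)\eta\le1/8\big)\ge\frac{c}{\eta t}. \tag{10}
$$

On this event, $s_\tau>6$, $v_\tau^{(2)}>3/4$, and $0<x_\tau-\zeta(v_\tau)\le\eta$. Between times $\tau$ and $t$, the vector $v$ moves by at most $1/8$, so it remains in $\{v^{(2)}\ge1/2\}$.

While $0<x-\zeta(v)<1/4$, the $x$-component of the oracle is noiseless and negative. Each step then increases $x$ by $\eta$, and increases $x-\zeta(v)$ by an amount in $[\eta/2,3\eta/2]$. By induction this continues until time $t$, and

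$$
\frac1{32}\le x_t-\zeta(v_t)\le\eta+\frac3{16}\le\frac7{32}.
$$

Thus $G_t\ge4\min_{[1/8,7/8]}\chi'>0$. Multiplying the probabilities of (9) and (10) proves the lemma. $\square$

**Proof of Theorem 3.2.** Times with $t\eta\le7$ have $G_t\ge1$. For the other times, Lemma 3.4 suffices if $\eta>\kappa e^{-5}/\sqrt T$. Otherwise both lemmas apply, and the geometric mean of their bounds is $cT^{-1/2}(\log T)^{-3/4}$. $\square$

## 3.5 Proof of Theorem 3.3

Fix a run and let $\mu=\min_{t<T}G_t$. We may assume $\mu>0$. Define

$$
\Phi(y)=\int_{f^\star}^{y}\frac{dy'}{\max\{\varkappa(y'),\mu\}},
\qquad \Phi_t=\Phi(f(W_t)).
$$

On $[f^\star,\infty)$, the function $\Phi$ is nonnegative, nondecreasing, and $(1/\mu)$-Lipschitz. Also $\Phi_0\le\Lambda$.

Suppose $e_t\le\mu/2$. By (2), the loss decreases by at least $\eta_tG_t/2$. On the segment from $W_t$ to $W_{t+1}$, the gradient norm is at most

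$$
G_t+L\sqrt n\,\eta_t\le G_t+2e_t\le2G_t .
$$

Every value between $f(W_{t+1})$ and $f(W_t)$ is attained on this segment. The integrand is at least $1/(2G_t)$ at these values, so $\Phi_t-\Phi_{t+1}\ge\eta_t/4$.

Suppose instead that $e_t>\mu/2$. Then (2) gives

$$
\Phi_t-\Phi_{t+1}\ge-\frac{\eta_te_t}{\mu}
\ge\frac{\eta_t}{4}-\frac{3\eta_te_t}{2\mu}.
$$

The final lower bound is valid in both cases. Summing it yields

$$
\Lambda\ge\frac{S_T}{4}-\frac{3}{2\mu}\sum_{t<T}\eta_te_t .
$$

The theorem follows from $\Lambda\le S_T/8$. $\square$

# 4 Conclusion

The $O(1/\sqrt T)$ rate that follows from the theorem of Nagashima and Iiduka is optimal for their indicator on a single analytic loss, under worst-case noise of any positive size. At fixed momentum, neither batch growth nor a nonincreasing learning rate bounded by $T$ improves it. For momentum-free Muon with a small constant learning rate, the exponent remains optimal when the noise is fixed too. Their faster $O(1/T)$ rate is valid under Assumption 2.2 for the best iterate of each run.

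Both constructions rely on exact orthogonalization, which turns an arbitrarily small nonzero column into a full step. We make no claim for a fixed number of Newton–Schulz iterations. It also remains open whether Theorem 3.2 extends to positive momentum, and whether nonmonotone learning rates can beat $1/\sqrt T$ on the loss (4).

# Appendix A: Proof of Corollary 3.1

(i) Each schedule in (5) has $S_T\le\eta T=c_0$. Apply Theorem 3.1(i).

(ii) The lower bound is Theorem 3.1(ii). For the upper bound, take $\eta_t=T^{-1/2}$ and $b_t=T$. Summing (2) and using (3) gives

$$
A_T\le\frac{f(W_0)-f^\star}{\sqrt T}+\frac1T\sum_{t<T}\mathbb Ee_t=O(T^{-1/2}),
$$

uniformly over the allowed finite sums. This is the upper bound of Nagashima and Iiduka.

(iii) Comparing the sums with integrals gives $S_T\ge\eta T$, $S_T\ge\eta T/2$ and $S_T\ge\eta T/(p+1)$ for the three schedules, respectively. Hence

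$$
S_T\ge\frac{c_0}{\max\{2,p+1\}}>8\Lambda .
$$

For both choices of batch size, $\sum_{t<T}b_t^{-1/2}$ is bounded independently of $T$. Theorem 3.3 and (3) now give

$$
B_T\le\frac{12C\eta}{S_T}
\Big(\eta T+\frac1\alpha+\frac1\alpha\sum_{t<T}b_t^{-1/2}\Big)
=O(1/T). \qquad\square
$$
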